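\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}
\title{MetaNO with a Frozen Backbone: How Small Can a Universal Solution Operator Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
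\begin{abstract}
Universality of neural operators is usually proved by building a new network for each target and each accuracy. The meta-learnt neural operator (MetaNO) of Zhang et al.\ shares every layer but the first among tasks. In their approximation theorem, however, the shared layers still depend on the equation, the mesh and the accuracy, and a task may only rescale the load. We show that the shared layers can be fixed once and for all. An explicit implicit Fourier neural operator, with two weight-tied ReLU layers and one channel per output component, approximates every continuous operator between $L^2$ spaces uniformly on compact sets when only its pointwise affine lifting layer is adapted. No fixed-size model with fewer layers or fewer channels is universal, even if all its weights are trained. Within a compact family of tasks only the lifting bias has to change, and it is an affine function of finitely many measured responses. With three channels, a frozen backbone also attains, up to logarithms, the best rate in the grid size that a fully trained model of fixed width and depth can reach on band-limited Lipschitz tasks.
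\end{abstract}
\end{frontmatter}

\section{Introduction}

Meta-learning divides a model into a part that is shared among tasks and a part that is fitted to each new task. In image classification the fitted part can often be reduced to the last layer \cite{maml,anil}. For physical systems, Zhang, You, Gao, Yu, Lee and Yu \cite{metano} proposed the opposite division. Their model, MetaNO, adapts the first layer of a neural operator, called the lifting layer, and shares the remaining layers, which we call the \emph{backbone}.

Material testing illustrates the problem. A specimen has a hidden parameter field $b^\eta$, and it responds to a load $g$ with a displacement $u=\cG^\eta[g]$. The universal approximation theorem of \cite{metano} applies when the governing law factors as
\begin{equation}\label{eq:factor}
F_1[b^\eta](x)\,F_2[u](x)=g(x)
\end{equation}
with scalar $F_1$ and $F_2$. The lifting layer then divides the load by $F_1[b^\eta]$, and the backbone imitates an iterative solver for $F_2$. Even the diffusion equation $-\nabla\cdot(b^\eta\nabla u)=g$ does not factor in this way for general $b^\eta$. Moreover, a backbone that imitates a solver must be rebuilt whenever the equation or the tolerance changes. This leads to the question of this paper: \textit{can one backbone of fixed size serve all equations and all accuracies through its lifting layer alone, and if so, how small can it be?}

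We answer both parts for the architecture analyzed in \cite{metano}. Our \textbf{main contributions} are the following.
\begin{itemize}
\item We give an explicit backbone with two layers and $d_u$ channels, where $d_u$ is the number of output components, that is universal for continuous operators under first-layer adaptation (Theorem~\ref{thm:main}). No factorization and no convergent solver are assumed. The result holds in every dimension, in the continuum and on all sufficiently fine grids. Adaptation to a new task is an affine formula in the data and is stable under noise.
\item We show that grid resolution can take the place of width. On $M$ nodes, a frozen three-channel backbone approximates Lipschitz tasks on a $D$-dimensional space of band-limited loads at the rate $M^{-1/D}$, up to logarithms. Training all weights at any fixed width and depth gains at most a logarithmic factor (Theorem~\ref{thm:rate}).
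\item We prove that the depth and the width in Theorem~\ref{thm:main} are minimal, that infinitely many Fourier modes are needed, and that last-layer adaptation has no comparable property (Proposition~\ref{prop:ablation}).
\end{itemize}

\section{Background and Related Work}

\subsection{Operator Approximation with Neural Networks}

Universal approximation of operators goes back to Chen and Chen \cite{chenchen}. For Fourier neural operators \cite{fno} it was proved by Kovachki, Lanthaler and Mishra \cite{klm}, and Lanthaler, Li and Stuart \cite{lls} showed that the zeroth mode suffices if the number of channels grows. Yu et al.\ \cite{yu} bound the width of an operator network and let its depth grow, and Chen, He and Tai \cite{flow} treat continuous-depth models. For families of operators, Weihs et al.\ \cite{mno} prove universality of networks that receive the parameter field as an input, and Weihs and Schaeffer \cite{mnorate} obtain near-optimal rates. In these results the hidden weights depend on the target or on the family of targets, and the network may grow as the tolerance decreases. Here both the hidden weights and their arrangement are fixed in advance.

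\subsection{Base Model: Implicit Fourier Neural Operators}

Let $\Omega=\R^s/\Z^s$. Problems on bounded domains reduce to this case by rescaling and extension by zero. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, $e_k(x)=e^{2\pi i k\cdot x}$, $\hat\mu(k)=\int e_{-k}\,d\mu$, and $\sigma(t)=\max\{t,0\}$. The space of real trigonometric polynomials of degree at most $\nu$ in each variable is $\cT_\nu$.

An implicit Fourier neural operator (IFNO) \cite{ifno} of depth $L$ and width $d_h$ is a map $\tilde\cG=\mathcal Q\circ\cJ^L\circ\mathcal P$ from $L^2(\Omega;\R^{d_g})$ to $L^2(\Omega;\R^{d_u})$, where the hidden state $h$ has $d_h$ channels and
\begin{equation}\label{eq:ifno}
\mathcal P[g]=Pg+p,\qquad
\cJ[h]=h+\frac1L\,\sigma\big(Wh+\mathcal F^{-1}[R\,\mathcal Fh]+c\big),\qquad
\mathcal Q[h]=Qh+q.
\end{equation}
Here $\mathcal F$ is the Fourier transform, $W$ is a matrix, and $R$ is a bounded matrix-valued function on $\Z^s$ with $R(-k)=\overline{R(k)}$. The matrices $P,Q$ are bounded functions of $x$, and the biases $p,c,q$ are in $L^2$. The coordinate input used in \cite{metano} is absorbed into $p$. The lifting parameters are $\theta_P=(P,p)$, and everything else belongs to the backbone. These conventions match the theorem of \cite{metano}, which also uses a spatially varying lifting layer, untruncated Fourier modes and an affine projection.

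On the grid $\chi_N=(N^{-1}\Z/\Z)^s$, with $M=N^s$ nodes, the parameter fields are given by their nodal values. The transform $\mathcal F$ becomes the discrete transform with frequencies in $(-N/2,N/2]^s$, and the real part is taken after inversion. We identify a grid function with the step function that takes its value at $x$ on the cell $x+[0,1/N)^s$. This defines its norm.

\subsection{First-Layer Adaptation and Frozen Networks}\label{sec:related}

The closest result is \cite[Theorem 3.3]{metano}. It concerns \eqref{eq:factor} on a fixed one-dimensional grid. It assumes a continuous fixed-point iteration $U\mapsto U+\mathcal R(U,G)$, Lipschitz in $U$, that converges uniformly in the rescaled load vector $G$. For each $\eps$ it produces a depth, a width and shared weights with error at most $\eps$ on all tasks.

That theorem is stated for all loads in $\R^M$, but it must be restricted to compact sets. Indeed, let $F_1=1$ and $F_2[u]=\operatorname{arsinh}u$. The iteration with $\mathcal R(U,G)=\sinh G-U$ satisfies the assumptions and converges in one step. Yet no Lipschitz map, and hence no IFNO, stays within bounded distance of $G\mapsto\sinh G$. We therefore work on compact sets of loads.

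For functions of finitely many variables, some frozen networks are known to be universal. Huang, Pang and Ye \cite{huang} encode the target in one initial bias of a fixed ReLU recurrence and obtain sharp rates as the number of iterations grows. Petrov, Torr and Bibi \cite{petrov} and Hsu and Lai \cite{hsu} steer frozen transformers with prompts. To our knowledge, no universality theorem for a frozen neural operator of fixed width and depth has been published.

Several ideas in our proofs have earlier sources. Simulating many neurons by one physical node and a rapidly varying input mask comes from delay-based reservoir computing \cite{appeltant,stelzer}. The fast phase variable is that of two-scale convergence \cite{nguetseng,allaire}, and the linearization at large gain is as in lazy training \cite{lazy}. The reduction of an operator to ridge functions follows \cite{chenchen}.

\section{Meta-Learnt Neural Operator with a Frozen Backbone}

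Let $K\subset L^2(\Omega;\R^{d_g})$ be a compact set of loads. A \emph{task family} is a relatively compact subset $\{\cG^\eta\}$ of $C(K;L^2(\Omega;\R^{d_u}))$. Every finite set of continuous operators is a task family. So is the set of solution operators of a parametric equation, provided that $b^\eta$ ranges over a compact set and the solution is jointly continuous in the parameter and the load.

\subsection{A Minimal Architecture}

Let $\mu$ be a probability measure on $\Omega$, let $\kappa\in L^1(\Omega;\R)$, and let $Ah=\mu*h+\kappa*h$ act on each channel separately. In \eqref{eq:ifno} take
\[
L=2,\quad d_h=d_u,\quad W=-2I,\quad R=2(\hat\mu+\hat\kappa)I,\quad Q=I,\quad c=q=0.
\]
Since $h+\frac12\sigma(2Ah-2h)=\max\{h,Ah\}$, the whole model is
\begin{equation}\label{eq:model}
\tilde\cG[g;P,p]=\cJ\big[\cJ[Pg+p]\big],\qquad \cJ[h]=\max\{h,Ah\}.
\end{equation}
Algorithm~\ref{alg} shows how it is used.

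\begin{algorithm}[ht]
\caption{MetaNO with a frozen backbone}\label{alg}
\begin{algorithmic}
\STATE \textbf{Set-up phase.} \textbf{Input:} the load set $K$, a tolerance $\eps$, a common modulus of continuity of the tasks, and a compact set containing their responses.
\STATE 1. Construct the probe loads $g_1,\dots,g_n$, the field $P$ and the affine map $\mathsf B$ of Theorem~\ref{thm:main}.
\STATE \textbf{Meta-test phase.} \textbf{Input:} measured responses $u_1,\dots,u_n$ of a new task to the probe loads.
\STATE 2. Set $p=\mathsf B(u_1,\dots,u_n)$ and return $\tilde\cG[\,\cdot\,;P,p]$.
\end{algorithmic}
\end{algorithm}

\subsection{Universal Solution Operator}

We first describe informally why one channel can suffice. Let the lifting fields depend on $x$ and on a fast phase $\tau=\omega\cdot x$. If $\hat\mu(\omega)$ is close to $e^{-2\pi i\gamma}$, then convolution with $\mu$ advances the phase by $\gamma$, whereas convolution with $\kappa$ averages over it. Store weighted loads on one short arc of phases and thresholds on the arc $\gamma$ further on, both with a large negative offset, and set the state to zero elsewhere.

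The first application of $\cJ$ compares loads with thresholds, which evaluates a continuum of neurons. It also erases the loads, because these are compared with zero. The second application erases the neurons in the same way, while $\kappa$ spreads their sum over the domain. The following assumptions make this work.

\begin{assumption}\label{asp:1}
The atoms of $\mu$ are dense in $\Omega$. There are $\gamma\in\R$ with $2\gamma\notin\Z$ and frequencies $\omega_l\in\Z^s$ with $|\omega_l|\to\infty$ such that $\hat\mu(\omega_l)\to e^{-2\pi i\gamma}$.
\end{assumption}

\begin{assumption}\label{asp:2}
$\hat\kappa(0)=0$, and $\hat\kappa(k)\neq0$ for every $k\neq0$.
\end{assumption}

Both assumptions concern the backbone only, and they are easy to meet. Let $d(k)$ be the largest power of two that divides all components of $k$, with $d(0)=\infty$. Let $\mu$ be the mixture, with weights $2^{-j-1}$ for $j\geq0$, of the uniform measures on $(\frac13,0,\dots,0)+2^{-j}\Z^s$. Let $\kappa=\sum_{k\ne0}e^{-|k|^2}e_k$. Then
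\[
\hat\mu(k)=e^{-2\pi ik_1/3}\Big(1-\frac1{2d(k)}\Big),
\]
and the assumptions hold with $\gamma=\frac13$ and $\omega_l=(4^l,0,\dots,0)$. By Kronecker's theorem, Assumption~\ref{asp:1} also holds almost surely for $\mu=\sum_{j\ge1}2^{-j}\delta_{\alpha_j}$ with independent uniform points $\alpha_j$.

Our main result follows; it is proved in \ref{app:main}.

\begin{theorem}[Universal approximation with a frozen backbone]\label{thm:main}
Fix $\mu$ and $\kappa$ satisfying Assumptions~\ref{asp:1} and~\ref{asp:2}. For every compact $K$, every task family $\{\cG^\eta\}$ on $K$ and every $\eps>0$, there exist loads $g_1,\dots,g_n\in K$, a matrix $P$ of trigonometric polynomials, and a continuous affine map $\mathsf B$ from $L^2(\Omega;\R^{d_u})^n$ to a finite-dimensional space of $\R^{d_u}$-valued trigonometric polynomials, with the following property. For every task $\eta$ and all data with $\max_i\|u_i-\cG^\eta[g_i]\|\le\delta\le1$,
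\[
\sup_{g\in K}\big\|\tilde\cG[g;P,\mathsf B(u_1,\dots,u_n)]-\cG^\eta[g]\big\|\le\eps+\delta .
\]
There is also an $N_0$, independent of the task and the data, such that the same parameters give the same bound on every grid $\chi_N$ with $N\ge N_0$, when loads are supplied as cell averages.
\end{theorem}

In particular, for scalar responses the two-layer, one-channel models \eqref{eq:model} are dense in $C(K;L^2(\Omega))$ as $P$ and $p$ vary.

\subsection{Approximation Rates}

Theorem~\ref{thm:main} does not say how fine the grid must be. For $d_g=d_u=1$, two more channels give a nearly optimal answer. Consider the backbone with $L=2$, $d_h=3$ and
\begin{equation}\label{eq:three}
\cJ[(a,b,u)]=(a,b,u)+\tfrac12\,\sigma\big(Va,\;Vb,\;S(a-b)\big),\qquad \mathcal Q[(a,b,u)]=u,
\end{equation}
where $V$ and $S$ are the Fourier multipliers $1+1/d(k)$ and $e^{-|k|^2}$. Let $K_\nu$ be the closed unit ball of $\cT_\nu$ in $L^2$, let $D=(2\nu+1)^s$ be its dimension, and let $\mathfrak L_\nu$ be the set of $1$-Lipschitz maps $K_\nu\to K_\nu$. In the next theorem, loads and targets are sampled at the nodes. The proof is in \ref{app:rate}.

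\begin{theorem}[Resolution replaces width]\label{thm:rate}
Let $N\ge2$ be a power of two and $M=N^s$.
\begin{enumerate}
\item[(i)] Let $\mathcal N[g]=\sum_{r=1}^m\beta_r\,\sigma(\langle\psi_r,g\rangle+t_r)$, where $\beta_r,\psi_r\in\cT_\nu$, $\|\psi_r\|\le1$, $|t_r|\le1$ and $\sum_r\|\beta_r\|\le\Lambda$. There is a constant $C_s$, depending only on $s$, such that if
\[
M\ge C_s\,m\,\big(\nu^2+\log(2+\Lambda/\eps)\big)^s,
\]
then some lifting layer for \eqref{eq:three} gives $|\tilde\cG[g]-\mathcal N[g]|\le\eps$ at every node, for every $g\in K_\nu$.
\item[(ii)] For the backbone \eqref{eq:three} and all large $M$,
\[
\sup_{\cG\in\mathfrak L_\nu}\ \inf_{\theta_P}\ \sup_{g\in K_\nu}\|\tilde\cG[g]-\cG[g]\|\le C_{s,\nu}\Big(\frac{M}{(\log M)^s}\Big)^{-1/D}.
\]
\item[(iii)] For every depth $L$ and width $d_h$, with the infimum over all parameters $\theta$ in \eqref{eq:ifno},
\[
\sup_{\cG\in\mathfrak L_\nu}\ \inf_{\theta}\ \sup_{g\in K_\nu}\|\tilde\cG[g]-\cG[g]\|\ge c_{s,\nu,L,d_h}\,(M\log M)^{-1/D},\qquad c_{s,\nu,L,d_h}>0.
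\]
\end{enumerate}
\end{theorem}

\section{Theoretical Evaluation}

\subsection{Ablation Study}

We now remove one ingredient of Theorem~\ref{thm:main} at a time. In parts (a)--(c) below, all parameters may depend on the target. The proofs for this section are in \ref{app:rest}.

\begin{proposition}\label{prop:ablation}
Let $d_g=1$, and let $d_u=1$ except in (b). Errors are suprema over the loads of the $L^2$ error.
\begin{enumerate}
\item[(a)] \textbf{One layer.} On constant loads $t\in[0,1]$, every IFNO with $L=1$ has error at least $(d_h+1)^{-2}/\sqrt{180}$ for the target $t\mapsto t^2$.
\item[(b)] \textbf{Fewer channels.} There is a linear target on a finite set of loads for which every IFNO with $d_h<d_u$ has error at least $1$.
\item[(c)] \textbf{Finitely many modes.} For every $L$, $d_h$ and finite $Z\subset\Z^s$, there is a linear isometry and a compact set of unit loads on which every IFNO of that size with $R=0$ outside $Z$ has error at least $1$.
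\item[(d)] \textbf{Last-layer adaptation.} For every $H$ there are $H$ linear tasks on a finite set of loads such that, if only $(Q,q)$ depends on the task, some task has squared error at least $1-d_h/H$. This holds for every depth and every choice of the shared parameters.
\end{enumerate}
\end{proposition}

Thus every universal backbone has $L\ge2$ and $d_h\ge d_u$, and \eqref{eq:model} attains both bounds at once. On the tasks in (d), error $\frac12$ requires at least $3H/4$ channels if the affine last layer is adapted, and one channel if the first layer is adapted.

\subsection{Problems on a Fixed Grid}

Under the assumptions of \cite{metano}, the discrete solution map is a uniform limit of continuous iterates, so it is continuous. On a compact set of loads their tasks therefore form a task family whenever $1/F_1[b^\eta]$ is uniformly bounded, and in particular when there are finitely many tasks. Regarding vectors in $\R^M$ as step functions, Theorem~\ref{thm:main} solves these problems with one channel, if the hidden state is computed on a finer grid.

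If refinement is not allowed, then Theorem~\ref{thm:rate}(iii), whose proof works on every grid with $N\ge2$, shows that the backbone has to grow. It still need not depend on the equation.

\begin{proposition}\label{prop:grid}
Let $d_g=d_u=1$ and fix a grid with $M$ nodes. There is a sequence of backbones, with $L=1$ and $d_h=2m(M+1)$ for $m=1,2,\dots$, such that the following holds. For every compact $K\subset\R^M$, every relatively compact family in $C(K;\R^M)$ and every $\eps>0$, one of these backbones approximates every member of the family to within $\eps$ on $K$ by a choice of lifting layer.
\end{proposition}

This contains the compact-set form of \cite[Theorem 3.3]{metano}, without the factorization or the fixed-point assumptions.

\section{Conclusion}

First-layer adaptation is universal without any structure in the governing equation and without any training of the backbone. The smallest backbone with this property has two layers and one channel per output component.

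These are statements about approximation, and they do not describe what gradient descent finds. The lifting fields that we construct are large and oscillatory, the error in Theorem~\ref{thm:main} is measured in $L^2$, and the number of probe loads is a covering number of $K$, which can be large. We leave open the best rate with one channel and the logarithmic gap in Theorem~\ref{thm:rate}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We repeatedly use an elementary fact. If maps with a common Lipschitz constant converge on a dense set to a Lipschitz map, then they converge everywhere, uniformly on compact sets. Note also that $\cJ$ is Lipschitz in both the $L^2$ norm and the supremum norm, since $A$ is convolution with a finite signed measure.

In the four lemmas below, $d_u=1$. Fix continuous functions $\varphi_1,\dots,\varphi_n\ge0$ on $K$ with sum $1$, an integer $\nu$, and a closed ball $B\subset\cT_\nu^n$. We approximate the interpolant
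\[
\cI_v[g]=\sum_{i=1}^n\varphi_i(g)\,v_i,\qquad (g,v)\in K\times B.
\]
The first lemma shows that $\mu$ can evaluate a prescribed linear functional on each small cube.

\begin{lemma}\label{lem:read}
Let $\psi:\Omega\to\R^{d_g}$ be continuous and $\eps'>0$. There is a finite partition $\cO$ of $\Omega$ into cubes, and there are bounded functions $a_O:\Omega\to\R^{d_g}$, such that
\[
\Big\|\sum_{O\in\cO}1_O\,\big(\mu*(a_O\cdot g)\big)-\langle\psi,g\rangle\Big\|\le\eps'\qquad\text{for all }g\in K.
\]
\end{lemma}

\begin{proof}
The functions $\phi=\psi\cdot g$, $g\in K$, form a compact subset of $L^2$, so translation is equicontinuous on them. Divide $\Omega$ into $J$ equal cubes so small that $\|\phi(\cdot-y)-\phi(\cdot-y')\|\le\eps'/2$ whenever $y,y'$ lie in one cube. Choose an atom $\alpha_j$ in each cube, and let $m_j=\mu(\{\alpha_j\})>0$. Since $\langle\psi,g\rangle=\int\phi(\cdot-y)\,dy$, Minkowski's inequality gives
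\begin{equation}\label{eq:quad}
\Big\|\frac1J\sum_j\phi(\cdot-\alpha_j)-\langle\psi,g\rangle\Big\|\le\frac{\eps'}2.
\end{equation}
Let $\cO$ be a second partition, into cubes of side $\ell$, and put $a_O(y)=\psi(y)\sum_j(Jm_j)^{-1}1_O(y+\alpha_j)$. For $x\in O$,
\[
\mu*(a_O\cdot g)(x)=\sum_j\frac1{Jm_j}\int1_O(x-y+\alpha_j)\,\phi(x-y)\,d\mu(y).
\]
In the $j$th term, the atom $y=\alpha_j$ contributes $J^{-1}\phi(x-\alpha_j)$. The rest of that term is at most $(Jm_j)^{-1}(\mu_j*|\phi|)(x)$ in modulus, where $\mu_j$ is the restriction of $\mu$ to $\{0<|y-\alpha_j|_\infty\le\ell\}$. This bound does not depend on $O$. Its norm is at most $(Jm_j)^{-1}\mu_j(\Omega)\|\phi\|$, and $\mu_j(\Omega)\to0$ as $\ell\to0$. With \eqref{eq:quad}, this proves the lemma.
\end{proof}

Next we approximate $\cI_v$ by a network with a continuum of neurons, indexed by $\xi\in[0,1]$.

\begin{lemma}\label{lem:wide}
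For every $\eps>0$ there exist a constant $C$, a bounded function $a:\Omega\times[0,1]\to\R^{d_g}$, and bounded functions $t_v:\Omega\times[0,1]\to\R$ that depend affinely on $v$, such that $\int_0^1a\,d\xi=0$, $\int_0^1t_v\,d\xi=0$, and
\begin{equation}\label{eq:Phi}
\Phi_{g,v}=\int_0^1\max\big\{\mu*(a(\cdot,\xi)\cdot g),\;t_v(\cdot,\xi)\big\}\,d\xi
\end{equation}
satisfies $\|\sigma(\kappa*\Phi_{g,v})-C-\cI_v[g]\|\le\eps$ on $K\times B$.
\end{lemma}

\begin{proof}
\emph{Step 1: recovering the mean.} Choose $C$ with $|v_i(x)|\le C$ for all $v\in B$, $i$ and $x$. Then $\Psi=\cI_v[g]+C$ takes values in $[0,2C]$. Let $F\ge0$ be a Fej\'er kernel, of integral $1$ and of such high order that $2C\|\min\{1,F\}\|\le\eps/2$. By Assumption~\ref{asp:2} there is a unique real trigonometric polynomial $b_i$ of mean zero with
\[
\kappa*b_i=v_i+C-F\int(v_i+C).
\]
It is affine in $v$ and uniformly bounded for $v\in B$. The function $\Phi^*=\sum_i\varphi_i(g)b_i$ satisfies $\kappa*\Phi^*=\Psi-F\int\Psi$. Hence
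\[
0\le\Psi-\sigma(\kappa*\Phi^*)=\min\Big\{\Psi,\;F\int\Psi\Big\}\le2C\min\{1,F\}.
\]
Convolution with $\kappa$ is bounded and annihilates constants. It therefore suffices to make $\Phi_{g,v}-\Phi^*$ arbitrarily close in $L^2$ to a constant function, uniformly on $K\times B$. The constant may depend on $g$.

\emph{Step 2: ridge functions.} The functions $g\mapsto\exp\langle\psi,g\rangle$, with $\psi$ a real vector of trigonometric polynomials, span an algebra that contains the constants and separates the points of $K$. On $K$, each of them equals $f(\langle\psi',g\rangle)$ for a small multiple $\psi'$ of $\psi$ and some $f\in C_c^\infty(-1,1)$. By the Stone--Weierstrass theorem, applied to each $\varphi_i$, we may replace $\Phi^*$ with an arbitrarily small uniform error by
\[
\sum_{r=1}^m b_{i(r)}\,f_r(\langle\psi_r,g\rangle),\qquad f_r\in C_c^\infty(-1,1).
\]

\emph{Step 3: linearization.} For $\lambda>0$ and $z,b\in\R$, let
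\[
E_r(z,b)=\int_{-1}^1\big|\lambda(z-w)+\tfrac12bf_r'(w)\big|\,dw .
\]
This is $2\lambda$-Lipschitz in $z$. We have $\int f_r'(w)\sign(z-w)\,dw=2f_r(z)$, and for real $y,y'$,
\[
\big||y+y'|-|y|-y'\sign y\big|\le2|y'|\,1_{\{|y|\le|y'|\}}.
\]
It follows that
\begin{equation}\label{eq:lin}
|E_r(z,b)-E_r(z,0)-bf_r(z)|\le b^2\|f_r'\|_\infty^2/\lambda .
\end{equation}
Fix $\lambda$ so large that the sum of these errors, for $b=b_{i(r)}(x)$, is as small as required.

\emph{Step 4: assembly.} Apply Lemma~\ref{lem:read} to each $\psi_r$ with tolerance $\eps'$. This gives partitions $\cO_r$ and functions $a_{r,O}$. Put $z_{r,O}=\mu*(a_{r,O}\cdot g)$ and
\[
t_{r,O,w}(x)=\begin{cases}\lambda w-\frac12b_{i(r)}(x)f_r'(w),&x\in O,\\ C_1\sign w,&x\notin O.\end{cases}
\]
Then
\begin{equation}\label{eq:sum}
\sum_{r,O}\int_{-1}^1|\lambda z_{r,O}-t_{r,O,w}|\,dw=\sum_{r,O}1_O\,E_r(z_{r,O},b_{i(r)})+2\sum_{r,O}1_{\Omega\setminus O}\max\{\lambda|z_{r,O}|,C_1\}.
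\end{equation}
The first sum on the right is within $2\lambda m\eps'$, in $L^2$, of $\sum_rE_r(\langle\psi_r,g\rangle,b_{i(r)})$. By \eqref{eq:lin}, the latter is close to the ridge sum of Step 2 plus the constant $\sum_rE_r(\langle\psi_r,g\rangle,0)$. Fix $\eps'$ small. The last term of \eqref{eq:sum} differs from the constant $2C_1\sum_r(|\cO_r|-1)$ by at most $2\sum_{r,O}\|\sigma(\lambda|z_{r,O}|-C_1)\|$ in norm. This tends to zero as $C_1\to\infty$, uniformly on $K$. Fix $C_1$ large.

It remains to write \eqref{eq:sum} in the form \eqref{eq:Phi}. The indices $(r,O,w,\pm)$ fill finitely many intervals of total length $X=4\sum_r|\cO_r|$. Lay these end to end and rescale them to $[0,1]$. At the index $(r,O,w,\pm)$ set $a=\pm X\lambda a_{r,O}$ and $t_v=\pm Xt_{r,O,w}$. Both have mean zero in $\xi$, and $t_v$ is affine in $v$. Since $\max\{y,t\}+\max\{-y,-t\}=|y-t|$, the integral \eqref{eq:Phi} equals \eqref{eq:sum}.
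\end{proof}

We now fit this wide network into one channel. Let $\TT=\R/\Z$. On $L^2(\Omega\times\TT)$ define the Lipschitz maps
\[
\bA\bh(\cdot,\tau)=\mu*\bh(\cdot,\tau-\gamma)+\kappa*\int_\TT\bh(\cdot,\tau')\,d\tau',\qquad \bJ[\bh]=\max\{\bh,\bA\bh\}.
\]
Functions on $\Omega$ are regarded as independent of $\tau$.

\begin{lemma}\label{lem:fold}
For every $\eps>0$ there are real trigonometric polynomials $\bP$ and $\bp_v$ on $\Omega\times\TT$, with $\bP$ vector-valued and $\bp_v$ affine in $v$, such that $\|\bJ^2[\bP\cdot g+\bp_v]-\cI_v[g]\|\le\eps$ on $K\times B$.
\end{lemma}

\begin{proof}
Take $C$, $a$ and $t_v$ from Lemma~\ref{lem:wide} with tolerance $\eps/4$. Since $\bA1=1$, the map $\bJ$ commutes with adding constants. We can thus subtract $C$ from the bias at the end, and it suffices to approximate $\sigma(y)$ to within $3\eps/4$, where $y=\kappa*\Phi_{g,v}$.

Let $I=[0,\rho)\subset\TT$ and $I_\pm=I\pm\gamma$. Because $2\gamma\notin\Z$, these three arcs are disjoint for small $\rho$. For $\xi\in[0,1)$, define $\bh_0=\bP\cdot g+\bp_v$ by
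\[
\bh_0(x,\rho\xi-\gamma)=\frac{a(x,\xi)\cdot g(x)-C_2}{\rho},\qquad
\bh_0(x,\rho\xi)=\frac{t_v(x,\xi)-C_2}{\rho},
\]
and by $\bh_0=0$ outside $I_-\cup I$. For now $\bP$ and $\bp_v$ are bounded measurable functions.

Suppose first that $g$ is bounded and that $C_2$ is large enough to give $\bh_0\le0$. The phase average of $\bh_0$ is the constant $-2C_2$, which $\kappa$ annihilates. Hence $\bA\bh_0$ is nonpositive and vanishes outside $I\cup I_+$. Outside $I$, one of the two nonpositive functions $\bh_0$ and $\bA\bh_0$ vanishes at each point. So $\bh_1=\bJ[\bh_0]$ is zero outside $I$, while
\[
\bh_1(\cdot,\rho\xi)=\frac{\max\{\mu*(a(\cdot,\xi)\cdot g),\,t_v(\cdot,\xi)\}-C_2}{\rho}\le0 .
\]
The phase average of $\bh_1$ is $\Phi_{g,v}-C_2$. Therefore $\bA\bh_1-y$ is nonpositive and vanishes outside $I_+$. Consequently $\bh_2=\bJ[\bh_1]$ equals $\sigma(y)$ outside $I\cup I_+$. It lies between $y$ and $\sigma(y)$ on $I$, and between $0$ and $\sigma(y)$ on $I_+$. This gives
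\begin{equation}\label{eq:rho}
\|\bh_2-\sigma(y)\|\le\sqrt{2\rho}\,\|y\|\le\sqrt{2\rho}\,\|\kappa\|_{L^1}\big(\|a\|_\infty\|g\|+\|t_v\|_\infty\big).
\end{equation}
Fix $\rho$ so that the right side is at most $\eps/4$ on $K\times B$.

For general $g\in K$, clip each component to $[-T,T]$. This does not increase the norm, and the clipped loads converge to $g$ uniformly on $K$ as $T\to\infty$. Both $\bh_2$ and $\sigma(y)$ are Lipschitz in $g$, with constants independent of $C_2$ and $v$. Choose $T$ so that clipping changes $\bh_2-\sigma(y)$ by at most $\eps/4$. Then choose $C_2$ so that \eqref{eq:rho} applies to all clipped loads and all $v\in B$.

Finally, replace $\bP$ and $\bp_v$ by their Fej\'er means of a common high order. This operation is linear, does not increase supremum norms, and converges in $L^2$. So $\bh_0$ changes by an amount tending to zero in $L^2$, first for bounded $g$ and then uniformly on $K\times B$. A high enough order costs at most another $\eps/4$.
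\end{proof}

For a continuous function $\bh$ on $\Omega\times\TT$, write $\bh^{(l)}(x)=\bh(x,\omega_l\cdot x)$.

\begin{lemma}\label{lem:real}
Let $\bP$ and $\bp_v$ be as in Lemma~\ref{lem:fold}. As $l\to\infty$,
\[
\big\|\cJ^2[\bP^{(l)}\cdot g+\bp_v^{(l)}]-f\big\|_{L^2(\Omega)}\longrightarrow\big\|\bJ^2[\bP\cdot g+\bp_v]-f\big\|_{L^2(\Omega\times\TT)},
\]
uniformly for $v\in B$ and for $g$ and $f$ in compact subsets of $L^2(\Omega;\R^{d_g})$ and $L^2(\Omega)$.
\end{lemma}

\begin{proof}
Let $\zeta=e^{-2\pi i\gamma}$. By Assumption~\ref{asp:1},
\[
\int|e_{-\omega_l}-\zeta|^2\,d\mu=2-2\operatorname{Re}\big(\bar\zeta\,\hat\mu(\omega_l)\big)\to0.
\]
Hence $\hat\mu(k+j\omega_l)\to\zeta^j\hat\mu(k)$ for all $k\in\Z^s$ and $j\in\Z$. For $j\ne0$ we also have $\hat\kappa(k+j\omega_l)\to0$, by the Riemann--Lebesgue lemma. Thus
\begin{equation}\label{eq:twoscale}
\|A\bh^{(l)}-(\bA\bh)^{(l)}\|_\infty\to0,\qquad \int_\Omega\bh^{(l)}\to\int_{\Omega\times\TT}\bh
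\end{equation}
for $\bh=e_k(x)e^{2\pi ij\tau}$. By linearity and uniform approximation, \eqref{eq:twoscale} holds for every continuous $\bh$.

Let $g$ and $f$ be continuous and $\bh_0=\bP\cdot g+\bp_v$. The map $\bJ$ preserves continuity, so two applications of the first limit give $\|\cJ^2[\bh_0^{(l)}]-(\bJ^2[\bh_0])^{(l)}\|_\infty\to0$. The second limit, applied to $|\bJ^2[\bh_0]-f|^2$, now proves the convergence for these $g$ and $f$. Both sides are Lipschitz in $(g,v,f)$ uniformly in $l$, which gives the general statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the Arzel\`a--Ascoli theorem, the tasks are equicontinuous and their values lie in a compact subset of $L^2$. Choose $g_1,\dots,g_n\in K$ and a continuous partition of unity $(\varphi_i)$ such that $\varphi_i(g)>0$ implies $\|\cG^\eta[g]-\cG^\eta[g_i]\|\le\eps/4$ for all $\eta$. Choose $\nu$ so that the orthogonal projection $\Pi$ onto $\cT_\nu^{d_u}$ moves each $\cG^\eta[g]$ by at most $\eps/4$. For admissible data,
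\[
\Big\|\sum_i\varphi_i(g)\,\Pi u_i-\cG^\eta[g]\Big\|\le\delta+\frac\eps2 .
\]
Since $\delta\le1$, each scalar component $v$ of $(\Pi u_i)_i$ lies in a fixed ball $B\subset\cT_\nu^n$. Apply Lemma~\ref{lem:fold} with tolerance $\eps/(8d_u)$, and then Lemma~\ref{lem:real} with $f=\cI_v[g]$, which ranges over a compact set. For large $l$, the lifting fields $\bP^{(l)}$ and $\bp_v^{(l)}$ give error at most $\eps/(4d_u)$ relative to $\cI_v[g]$. They are trigonometric polynomials on $\Omega$. Use them in each of the $d_u$ independent channels, with the corresponding $v$. This defines $P$ and the affine map $\mathsf B$, and the total error is at most $\delta+3\eps/4$.

For the statement on grids, let $E_N$ be cell averaging and $A_N$ the discrete version of $A$. The norms of the $A_N$ are at most $1+\|\kappa\|_{L^1}$. Also, $A_NE_N\phi=E_NA\phi$ for real trigonometric polynomials $\phi$ of degree below $N/2$. So $A_NE_N\to A$ strongly. Hence, if grid functions $h_N$ converge to $h$ in $L^2$, then $\max\{h_N,A_Nh_N\}\to\cJ[h]$. The discrete lifted states converge to $Pg+p$, because $P$ and $p$ are continuous. The discrete outputs therefore converge to the continuum output. They are Lipschitz in $g$ and $(\Pi u_i)_i$ uniformly in $N$, so the convergence is uniform. Choose $N_0$ to make the difference at most $\eps/4$.
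\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

On the grid, $V$ and $S$ are real operators and $V$ is invertible. In this appendix $n$ denotes a power of two with $2\nu<n\le N/4$, and $\Gamma=\chi_{4n}$, a subgroup of $\chi_N$.

\begin{lemma}\label{lem:nodes}
Let $Y\subset\chi_N$ meet each coset of $\Gamma$ at most once, and let $\psi_y\in\cT_\nu$ for $y\in Y$. There is a grid function $P$ such that $V(Pg)(y)=\langle\psi_y,g\rangle$ for all $y\in Y$ and $g\in\cT_\nu$.
\end{lemma}

\begin{proof}
Fix $y\in Y$. For $j\in\{n,2n\}$ let
\[
w_j=\frac{1_{y+\chi_j}-2^{-s}1_{y+\chi_{2j}}}{1-2^{-s}}.
\]
The discrete Fourier coefficient of $1_{y+\chi_j}$ at $k$ is $j^sM^{-1}e_{-k}(y)$ if $k\in j\Z^s$, and zero otherwise. So the spectrum of $w_j$ lies in $\{d(k)=j\}$, and $Vw_j=(1+1/j)w_j$. Also $w_j(y)=1$. The function $\xi_y=2n(w_n-w_{2n})$ satisfies $V\xi_y=\xi_y+2w_n-w_{2n}$. Thus $\xi_y$ and $V\xi_y$ are supported in $y+\Gamma$, with $\xi_y(y)=0$ and $V\xi_y(y)=1$.

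The spectrum of $\xi_y$ lies in $n\Z^s$. If $k\notin n\Z^s$, then adding an element of $n\Z^s$ to $k$ does not change $d(k)$; in particular, reduction modulo $N$ does not. So for $\phi\in\cT_{2\nu}$ with mean $\bar\phi$,
\[
V(\xi_y\phi)=\xi_y\,V(\phi-\bar\phi)+\bar\phi\,V\xi_y .
\]
The right side equals $\bar\phi$ at $y$ and vanishes at the other points of $Y$. Take $P=\sum_y\xi_y\psi_y$ and apply this identity with $\phi=\psi_yg$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
Choose an integer $\nu'\ge\max\{\nu,1\}$ such that $\vartheta=\sum_{|k|_\infty>\nu'}e^{-|k|^2}$ satisfies $\vartheta<1$ and $4\Lambda e^{s\nu^2}\vartheta\le\eps$. This is possible with $\nu'^2=O_s(\nu^2+\log(2+\Lambda/\eps))$. Let $n$ be the least power of two with $n\ge4s\nu'$. For a suitable $C_s$, the hypothesis gives $M\ge2m(4n)^{2s}$, and in particular $4n\le N$.

\emph{Quadrature.} Divide $\Omega$ into $(4n)^s$ half-open cubes of side $1/(4n)$. Each cube contains one node of every coset of $\Gamma$, and there are at least $2m(4n)^s$ cosets. We can therefore choose disjoint sets $Y_1,\dots,Y_m$, each with one node in every cube, so that all chosen nodes lie in different cosets. Some coset $\Gamma_0$ remains unused.

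For $\phi\in\cT_{\nu'}$, Bernstein's inequality $\|\partial_j\phi\|_\infty\le2\pi\nu'\|\phi\|_\infty$ shows that $\phi$ varies by at most $\frac12\|\phi\|_\infty$ on each cube. Hence $\|\phi\|_\infty\le2\max_{Y_r}|\phi|$. By the Hahn--Banach theorem there are real weights $c_y$ with
\[
\sum_{y\in Y_r}c_y\phi(y)=\langle4S^{-1}\beta_r,\phi\rangle\quad(\phi\in\cT_{\nu'}),\qquad \sum_{y\in Y_r}|c_y|\le8e^{s\nu^2}\|\beta_r\|.
\]
The grid function $\Delta_r=M\sum_{y\in Y_r}c_y1_{\{y\}}$ has discrete Fourier coefficients $\sum_{y\in Y_r}c_ye_{-k}(y)$. They agree with those of $4S^{-1}\beta_r$ for $|k|_\infty\le\nu'$. At every node, therefore,
\begin{equation}\label{eq:alias}
|\tfrac14S\Delta_r-\beta_r|\le2e^{s\nu^2}\vartheta\,\|\beta_r\|.
\end{equation}

\emph{Lifting layer.} By Lemma~\ref{lem:nodes}, choose $P$ with $V(Pg)(y)=M|c_y|\langle\psi_r,g\rangle$ for $y\in Y_r$. Let $C_1$ bound $|V(Pg)|$ over all nodes and all $g\in K_\nu$. Set $t^a(y)=M|c_y|t_r$ if $y\in Y_r$ and $c_y>0$, and $t^a=-C_1$ elsewhere. Set $t^b(y)=M|c_y|t_r$ if $y\in Y_r$ and $c_y<0$, and $t^b=-C_1-C_21_{\Gamma_0}$ elsewhere, with $C_2\ge0$. Lift $g$ to
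\[
a_0=Pg+V^{-1}t^a,\qquad b_0=Pg+V^{-1}t^b,\qquad u_0=-f,\quad\text{where } f=SV^{-1}(t^a-t^b).
\]
For every $C_2\ge0$ and $g\in K_\nu$,
\[
\Delta:=\sigma(Va_0)-\sigma(Vb_0)=\sum_r\Delta_r\,\sigma(\langle\psi_r,g\rangle+t_r).
\]
The output of \eqref{eq:three} is $-f+\frac12\sigma(f)+\frac12\sigma(f+\frac12S\Delta)$. Expanding in Fourier modes gives $SV^{-1}1_{\Gamma_0}\ge(4n)^sM^{-1}(1-\vartheta)>0$. For large $C_2$, both arguments of $\sigma$ in the output are therefore nonnegative for all $g\in K_\nu$, and the output equals $\frac14S\Delta$. Each neuron is bounded by $2$, so by \eqref{eq:alias} the error is at most $4\Lambda e^{s\nu^2}\vartheta\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
We use the following case of a result of Yang and Zhou \cite[Corollary 2.4(3)]{yz}. A $1$-Lipschitz function bounded by $1$ on the unit ball of $\R^D$ is uniformly within $C_Dm^{-1/D}$ of some $\sum_{r\le m}a_r\sigma(w_r\cdot z+t_r)$ with $|w_r|^2+t_r^2=1$ and $\sum_r|a_r|\le m$. Apply this to the $D$ coordinates of $\cG$ in an orthonormal basis of $\cT_\nu$. We obtain a network as in (i), with $Dm$ neurons and $\Lambda=Dm$. Now apply (i) with $\eps=m^{-1/D}$ and $m=\lfloor cM/(\log M)^s\rfloor$, for a small $c=c(s,\nu)>0$.
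\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(iii)]
We count sign patterns layer by layer, as in \cite{bhlm}. By Warren's theorem \cite{warren,gj}, $J\ge w$ polynomials of degree at most $j$ in $w$ real variables take at most $(8ejJ/w)^w$ sign vectors in $\{-,0,+\}^J$. Repeating each polynomial $w$ times gives the bound $(8ejJ)^w$ for every $J\ge1$.

Given $T$, choose $g_1,\dots,g_T\in K_\nu$ at mutual distances at least $2\varrho$, where $\varrho=c_DT^{-1/D}\le1$. For any signs $\epsilon_i$, the map from $g$ to the constant function $\sum_i\epsilon_i\sigma(\varrho-\|g-g_i\|)$ belongs to $\mathfrak L_\nu$. Suppose that each of these maps is approximated with error below $\varrho$. Then the spatial means of $\tilde\cG[g_1],\dots,\tilde\cG[g_T]$ take all $2^T$ strict sign vectors as $\theta$ varies.

The model has $w=O(d_h^2M)$ real parameters. Fix the signs of all pre-activations in the earlier layers, on all $T$ loads. The $Td_hM$ pre-activations of the next layer, or at the end the $T$ output means, are then polynomials in $\theta$ of degree at most $L+2$. Hence
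\[
2^T\le\big(8e(L+2)Td_hM\big)^{w(L+1)}.
\]
This fails for $T=\lceil CM\log M\rceil$ with $C=C(L,d_h)$ large, which proves the bound.
\end{proof}

\section{Proofs of Propositions~\ref{prop:ablation} and~\ref{prop:grid}}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:ablation}]
(a) For almost every $x$, the $d_h$ pre-activations are affine in $t$. The output is thus piecewise affine in $t$ with at most $d_h+1$ pieces. On an interval of length $\ell$, the squared $L^2$ distance from $t^2$ to the affine functions is $\ell^5/180$. By convexity these distances sum to at least $(d_h+1)^{-4}/180$. Integrating in $x$ gives the claim.

(b) and (d). Let $\phi_1,\dots,\phi_H$ be orthonormal, and let $g=\sum_i\epsilon_i\phi_i$ with independent uniform signs. At a fixed $x$, the constants and the $d_h$ components of the last hidden state span a space of random variables of dimension at most $d_h+1$. Every scalar affine readout at $x$ lies in this space. The variables $1,\epsilon_1,\dots,\epsilon_H$ are orthonormal, so by Bessel's inequality the squared distances of the $\epsilon_i$ from that space sum to at least $H-d_h$. Integrate in $x$. For (b), take $H=d_u$ and the constant field $(\langle g,\phi_i\rangle)_{i\le H}$ as target. For (d), take the constant fields $\cG^\eta[g]=\langle g,\phi_\eta\rangle$ as tasks.

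(c) We may assume $Z=-Z$. Let $E=\{0\le x_1<\frac12\}$ and $r=Ld_h|Z|$. Take as loads the unit sphere of an $(r+1)$-dimensional space of functions supported in $E$, and as target the translation by $(\frac12,0,\dots,0)$. The Fourier coefficients in $Z$ of the first $L$ hidden states define a continuous map from this sphere to $\R^r$. By the Borsuk--Ulam theorem it takes the same value at some pair $\pm g$. The lifted states of $g$ and $-g$ agree outside $E$, and the nonlocal terms agree in every layer. By induction, the outputs agree outside $E$. The two targets are at distance $2$ in $L^2(\Omega\setminus E)$, so one of the errors is at least $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
For each $r\le m$ and each sign, use channels $a^\pm_{r,j}$, indexed by the nodes $j$, and one channel $b_r^\pm$. The channels $a^\pm_{r,j}$ have zero pre-activation. The channel $b_r^\pm$ has pre-activation $\sum_ja^\pm_{r,j}(x+j)$, which is allowed because translations are Fourier multipliers. The projection is $\sum_r(b_r^+-b_r^-)$.

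Given grid functions $\beta_r,\psi_r$ and numbers $t_r$, lift $g$ to
\[
b_r^\pm=0,\qquad a^\pm_{r,j}(y)=\sigma(\pm\beta_r(y-j))\,\big(\psi_r(y)g(y)+t_r/M\big).
\]
By positive homogeneity of $\sigma$, the output is $\sum_r\beta_r(x)\,\sigma\big(\sum_y\psi_r(y)g(y)+t_r\big)$. This is an arbitrary ReLU network $\R^M\to\R^M$ with one hidden layer of $m$ neurons. As $m$ varies, such networks are dense in $C(K;\R^M)$ by the classical universal approximation theorem. Choose $m$ large enough to approximate each member of a finite $\eps/2$-net of the family to within $\eps/2$.
\end{proof}

\end{document}
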